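\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\BG}{\mathbb{G}}
\newcommand{\BK}{\mathbb{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\T}{\textnormal{T}}

\title{An elementary proof of polynomial-time complexity for the spectral norm
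and nuclear norm of order three tensors with one fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The spectral norm and the nuclear norm are easy to compute for matrices and
NP-hard for tensors of order three. Hu, Jiang and Li showed that
$\ell\times m\times n$ tensors with fixed $\ell$ are on the easy side. Their
proof is a reduction to Barvinok's theorem on systems of quadratic equations.
We give a short direct proof that uses no decision procedure for polynomial
systems. From a few explicit determinants we construct $\ell$ univariate
polynomials whose roots include the coordinates of an optimal vector in the
small mode. Trying all combinations of these roots gives the spectral norm. The
only subroutines are Gaussian elimination and root finding in one variable. The
nuclear norm follows by duality as before, and the same argument covers
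higher-order tensors in which all but two dimensions are fixed.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A tensor of order three is a stack of matrices. Many quantities that are
routinely computed for one matrix become NP-hard for a stack of arbitrary
height~\cite{HL13}, so it is natural to ask about stacks of bounded height. For
the spectral norm and the nuclear norm this question was answered by Hu, Jiang
and Li~\cite{HJL22}. The aim of this paper is to prove their theorem by
elementary means.

The spectral norm of $\TT=(t_{ijk})\in\R^{\ell\times m\times n}$ is
\begin{equation}\label{eq:snorm}
\|\TT\|_\sigma:=\max\left\{\langle\TT,\bx\otimes\by\otimes\bz\rangle:
\|\bx\|=\|\by\|=\|\bz\|=1\right\},
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product and $\otimes$
is the outer product. The nuclear norm $\|\TT\|_*$ is the least sum of the
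Frobenius norms of rank-one tensors that add up to $\TT$. Equivalently
(see~\cite{FL18}), it is the dual norm
\begin{equation}\label{eq:nnorm}
\|\TT\|_*=\max\left\{\langle\TT,\Z\rangle:\|\Z\|_\sigma\le1\right\}.
\end{equation}
Both norms are NP-hard to compute in general~\cite{HLZ10,FL18}. The main
theorem of~\cite[Theorem 2.2]{HJL22} states that for fixed $\ell$ the spectral
norm of a rational tensor can be \emph{computed in polynomial time}. This means
that it can be approximated within any $\epsilon>0$ in time polynomial in $m$,
$n$, $\ln\frac1\epsilon$ and the bit size of $\TT$. The corresponding results
for the nuclear norm and for higher orders are~\cite[Corollary 2.3 and
Theorem 2.4]{HJL22}.

The difficulty lies in the logarithmic dependence on $\frac1\epsilon$. Once
$\bx$ is chosen, \eqref{eq:snorm} is a matrix problem, so one may let $\bx$ run
over a grid on the sphere. This is the approximation scheme
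of~\cite[Section 3]{HJL22}, and its grid has on the order of
$\epsilon^{-(\ell-1)/2}$ points. Recent work on the nuclear norm includes
adaptive choices of the points with asymptotic convergence~\cite{CZJ26}, and
algorithms of constant accuracy when no dimension is fixed~\cite{BM26}. To our
knowledge, the only proof of the theorem in the literature is the original one.
It encodes the inequality $\|\TT\|_\sigma^2\ge\alpha$ by $\ell+3$ quadratic
equations in $\ell+m+n+1$ variables and bisects on $\alpha$. The main work is
left to Barvinok's theorem~\cite{B93} on the feasibility of a fixed number of
homogeneous quadratic equations. One could cite instead the sampling algorithm
of Grigoriev and Pasechnik~\cite{GP05}, or eliminate $\by$ and $\bz$ and cite
the decision procedures of real algebraic geometry in fixed
dimension~\cite{BPR06}. Those algorithms work with infinitesimals, separating
elements, univariate representations and sign determination, because they must
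certify that a candidate point is a real solution.

Our simplification is that no candidate has to be certified. Every nonzero
$\bx\in\R^\ell$ gives a valid lower bound on $\|\TT\|_\sigma$, so wrong
candidates are harmless. It is then enough to find, for each coordinate
separately, a short list containing that coordinate of one optimal $\bx$. Such
a list can be read off the characteristic polynomial of an explicit matrix. We
thus keep the grid search of~\cite[Section 3]{HJL22} and change only the grid,
whose size no longer depends on $\epsilon$.

The devices used to build the lists are classical. Looking for a nearest point
of a real hypersurface goes back to Seidenberg~\cite{S54}. The closest earlier
method is that of Hanzon and Jibetean~\cite{HJ03}. They minimize a polynomial
by adding a small multiple of high powers of the variables, turn the
first-order conditions into an eigenvalue problem as in M\"oller and
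Stetter~\cite{MS95}, and pass to the limit; see also~\cite{PS03}. The degree
count that lets us write our matrix down without Gr\"obner reductions is the
one behind Macaulay's resultant matrix~\cite{M02}. Keeping the extreme
coefficient in a perturbation parameter is Canny's idea~\cite{C90}. In
particular, Lemma~\ref{thm:roots} below is a weak form of known
results~\cite{BPR06}. What we add is that this weak form has a half-page proof
and already implies the theorem.

Section~\ref{sec:polynomial} contains all the proofs, first for the spectral
norm, then for the nuclear norm and for higher-order tensors.
Section~\ref{sec:conclusion} closes with some remarks.

\section{Polynomial-time complexity}\label{sec:polynomial}

Vectors are written in boldface, matrices in capitals and tensors in
calligraphic letters. We write $\|\cdot\|$ for the Euclidean or Frobenius norm,
and $\|A\|_\sigma$ for the largest singular value of a matrix $A$. Inputs are
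rational, polynomials are stored as full lists of coefficients, and time is
measured in bit operations. We may assume that $0<\epsilon<1$ and that
$\epsilon$ is a power of two. Two textbook subroutines will be used.
\begin{enumerate}
\item[(A)] The determinant of a matrix of rational polynomials in a fixed
number of variables can be expanded in polynomial time. Indeed, for an
$N\times N$ matrix with entries of degree at most $e$, evaluate it at all
points with coordinates in $\{0,1,\dots,Ne\}$ and interpolate. Both steps are
Gaussian elimination~\cite[Section 1.4]{GLS88}.
\item[(B)] Given a nonzero $h\in\Q[s]$ and a rational $\eta>0$, one can list in
polynomial time one rational number within $\eta$ of each real root of $h$, for
instance by Sturm's theorem and bisection; see~\cite[Chapter 10]{BPR06}
or~\cite{SM16}.
\end{enumerate}
These are also the tools with which one computes the spectral norm of a single
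matrix $A$ to high precision, as the largest real root of $\det(s^2I-AA^{\T})$.

\subsection{The spectral norm}

Let $\TT\in\Q^{\ell\times m\times n}$ have slices
$T_1,T_2,\dots,T_\ell\in\Q^{m\times n}$. We assume $\TT\ne0$, the other case
being trivial, and put
$$
T(\bx):=\sum_{i=1}^\ell x_iT_i,\qquad \sigma:=\|\TT\|_\sigma,\qquad
\beta:=1+\sum_{i,j,k}|t_{ijk}|>\sigma.
$$
Maximizing over $\by$ and $\bz$ first in~\eqref{eq:snorm} gives
\begin{equation}\label{eq:ratio}
\sigma=\max_{\bx\ne\boldsymbol{0}}\rho(\bx),\quad\text{where }
\rho(\bx):=\frac{\|T(\bx)\|_\sigma}{\|\bx\|}.
\end{equation}
By a \emph{nearest zero} of a polynomial we mean a real zero of least Euclidean
norm. One exists whenever there is a real zero, as the zero set is closed. We
first find a polynomial whose nearest zeros are maximizers of $\rho$.

\begin{lemma}\label{thm:nearest}
The polynomial $p(\bx):=\det\left(I-T(\bx)T(\bx)^{\T}\right)$ has a real zero,
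and each nearest zero $\bu$ satisfies $\|\bu\|=\frac1\sigma$ and
$\|T(\bu)\|_\sigma=1$.
\end{lemma}
\begin{proof}
We have $p(\bx)=0$ exactly when $1$ is a singular value of $T(\bx)$. Scale a
maximizer $\bw$ of~\eqref{eq:ratio} to have norm $\frac1\sigma$. Then
$\|T(\bw)\|_\sigma=1$, so $p(\bw)=0$. A nearest zero $\bu$ therefore satisfies
$1\le\|T(\bu)\|_\sigma\le\sigma\|\bu\|\le\sigma\|\bw\|=1$.
\end{proof}

The key step is to confine each coordinate of a nearest zero to the roots of a
univariate polynomial. No smoothness or genericity is assumed, and there may be
infinitely many nearest zeros.

\begin{lemma}\label{thm:roots}
Let $\ell$ be fixed and $e\ge1$. Given $p\in\Q[x_1,\dots,x_\ell]$ of degree at
most $e$ with a real zero, one can compute in polynomial time nonzero
$h_1,\dots,h_\ell\in\Q[s]$ of degree at most $(2e\ell+1)^\ell$ such that
$$
h_1(u_1)=h_2(u_2)=\dots=h_\ell(u_\ell)=0
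$$
for some nearest zero $\bu$ of $p$.
\end{lemma}
\begin{proof}
For a positive integer $q$, consider the penalty function
$$
f_q(\bx):=\|\bx\|^2+q\,p(\bx)^2+\frac1q\sum_{j=1}^\ell\frac{x_j^{2e+2}}{2e+2}.
$$
Since $f_q(\bx)\ge\|\bx\|^2$, it has a global minimizer $\bu^{(q)}\in\R^\ell$.
Comparing with a fixed nearest zero $\bw$ gives
$$
\|\bu^{(q)}\|^2+q\,p(\bu^{(q)})^2\le f_q(\bw)=\|\bw\|^2+O(1/q).
$$
Hence a subsequence of $\bu^{(q)}$ converges, and its limit $\bu$ satisfies
$p(\bu)=0$ and $\|\bu\|\le\|\bw\|$. That is, $\bu$ is a nearest zero.

Each $\bu^{(q)}$ solves $\nabla f_q(\bx)=\boldsymbol{0}$, which reads
\begin{equation}\label{eq:critical}
x_j^{2e+1}=-2q\,x_j-2q^2\,p(\bx)\frac{\partial p}{\partial x_j}(\bx)
\qquad j=1,2,\dots,\ell.
\end{equation}
The right-hand sides have degree less than $2e+1$ in $\bx$. Let $\bmu(\bx)$ be
the vector of all monomials of degree at most $2e\ell$. It has at most
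$(2e\ell+1)^\ell$ entries. Fix $i$ and consider an entry of $x_i\,\bmu(\bx)$.
Either it is again an entry of $\bmu(\bx)$, or it has degree $2e\ell+1$. In the
second case it is divisible by some $x_j^{2e+1}$, by the pigeonhole principle.
Take the least such $j$ and replace this factor once
using~\eqref{eq:critical}. The degree drops, so the result is a linear
combination of the entries of $\bmu(\bx)$. Row by row, this defines a square
matrix $M_i(q)$ such that
\begin{equation}\label{eq:eigen}
x_i\,\bmu(\bx)=M_i(q)\,\bmu(\bx)\quad\text{for every solution $\bx$
of~\eqref{eq:critical}}.
\end{equation}
Each entry of $M_i(q)$ is $0$, $1$ or a coefficient of a right-hand side
of~\eqref{eq:critical}, and so is an explicit polynomial in $q$ of degree at
most two.

The vector $\bmu(\bx)$ contains the monomial $1$ and is never zero.
By~\eqref{eq:eigen}, $u^{(q)}_i$ is an eigenvalue of $M_i(q)$. The polynomial
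$\det(sI-M_i(q))\in\Q[s,q]$ is monic in $s$, hence nonzero. Define $h_i\neq0$
to be its leading coefficient with respect to $q$:
$$
\det(sI-M_i(q))=h_i(s)\,q^{a_i}+\text{terms of lower degree in $q$}.
$$
The left-hand side vanishes at $s=u_i^{(q)}$. Dividing by $q^{a_i}$ and letting
$q\to\infty$ along the subsequence yields $h_i(u_i)=0$. Finally, the degree of
$h_i$ is at most the order of $M_i(q)$, and (A) computes $h_i$ in polynomial
time, with $s$ and $q$ as the two variables.
\end{proof}

The minimizers $\bu^{(q)}$ appear only in the analysis, so we need no rate of
convergence. The lemma does not say which root of $h_i$ is $u_i$, but as $\ell$
is fixed we can try all the combinations.

\begin{algorithm}\label{alg:snorm}
Grid search for $\|\TT\|_\sigma$ within $\epsilon$
\begin{enumerate}
\item[1] Expand $p(\bx)=\det\left(I-T(\bx)T(\bx)^{\T}\right)$ and compute
$h_1,\dots,h_\ell$ by Lemma~\ref{thm:roots}.
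\item[2] Put $\eta=\frac{\epsilon}{4\beta^2}$. For each $i$, let $\BG_i$ be a
list of the real roots of $h_i$, each approximated within $\frac\eta\ell$.
\item[3] Approximate $\rho(\bv)$ within $\frac\epsilon2$ for every nonzero
$\bv\in\BG_1\times\dots\times\BG_\ell$, and output the largest value found.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:snorm}
For fixed $\ell$, Algorithm~\ref{alg:snorm} approximates $\|\TT\|_\sigma$
within $\epsilon$ in time polynomial in $m$, $n$, $\ln\frac1\epsilon$ and the
bit size of $\TT$.
\end{theorem}
\begin{proof}
By Lemma~\ref{thm:roots}, some grid point $\bv$ is within distance $\eta$ of a
nearest zero $\bu$ of $p$. By Lemma~\ref{thm:nearest} we have
$\|\bu\|=\frac1\sigma>\eta$, so $\bv\ne\boldsymbol{0}$, and
$$
\rho(\bv)\ge\frac{\|T(\bu)\|_\sigma-\sigma\eta}{\|\bu\|+\eta}
=\sigma\,\frac{1-\sigma\eta}{1+\sigma\eta}
\ge\sigma-2\sigma^2\eta\ge\sigma-\frac\epsilon2.
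$$
On the other hand, $\rho\le\sigma$ at every nonzero grid point
by~\eqref{eq:ratio}. The output is thus within $\epsilon$ of $\sigma$.

Step 1 takes polynomial time by (A) and Lemma~\ref{thm:roots} with $e=2m$, and
Step 2 by (B). The grid has at most $(4m\ell+1)^{\ell^2}$ points. For each
nonzero one, $\rho(\bv)$ is the largest real root of the rational polynomial
$\det\left(s^2\|\bv\|^2I-T(\bv)T(\bv)^{\T}\right)$. So Step 3 takes polynomial
time by (A) and (B).
\end{proof}

This completes the proof of the main theorem. The search also locates a
near-optimal solution of~\eqref{eq:snorm}. If $\bv$ is the winning grid point,
then $\bv/\|\bv\|$ and a leading pair of singular vectors of $T(\bv)$ attain
the value $\rho(\bv)\ge\sigma-\frac32\epsilon$.

\subsection{The nuclear norm}

Passing from a norm to its dual is a general fact of convex optimization. It is
due to Friedland and Lim~\cite{FL16} and is used in the same way
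in~\cite{HJL22}. For completeness we derive it from the Yudin--Nemirovski
theorem~\cite[Theorem 4.3.2 and Corollary 4.3.12]{GLS88}, which reads as
follows.

Let $\BB$ be the Euclidean unit ball of $\R^N$, and let $\BK$ be a compact
convex set with $\BB\subseteq\BK\subseteq R\,\BB$ for a known integer $R$.
Suppose that an oracle, given rational $\bz$ and $\delta>0$, correctly asserts
either $\bz\in\BK+\delta\BB$ or $\bz+\delta\BB\not\subseteq\BK$. Then, given
rational $\bc$ and $\eta\in(0,1)$, one can find in oracle-polynomial time a
rational $\by\in\BK+\eta\BB$ such that
$\langle\bc,\by\rangle\ge\langle\bc,\bz\rangle-\eta$ for all $\bz$ with
$\bz+\eta\BB\subseteq\BK$.

\begin{corollary}\label{thm:nnorm}
For fixed $\ell$, the nuclear norm of $\TT\in\Q^{\ell\times m\times n}$ can be
computed in polynomial time.
\end{corollary}
\begin{proof}
Take $\BK=\{\Z:\|\Z\|_\sigma\le1\}$ and $R=\ell mn$. The required inclusions
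follow from $\max|z_{ijk}|\le\|\Z\|_\sigma\le\|\Z\|$. To implement the oracle,
use Theorem~\ref{thm:snorm} to find a rational $a$ with
$a\le\|\Z\|_\sigma\le a+\frac\delta R$. If $a>1$ then $\Z\notin\BK$, and if
$a\le1$ then $\Z\in(1+\frac\delta R)\BK\subseteq\BK+\delta\BB$.

Now apply the Yudin--Nemirovski theorem with objective $\TT$ and
$\eta=\epsilon/\beta$, and call its output $\Y$. Since
$(1-\eta)\BK+\eta\BB\subseteq\BK$ and $\BK+\eta\BB\subseteq(1+\eta)\BK$,
formula~\eqref{eq:nnorm} gives
$$
(1-\eta)\|\TT\|_*-\eta\le\langle\TT,\Y\rangle\le(1+\eta)\|\TT\|_*.
$$
The error is at most $\eta(1+\|\TT\|_*)\le\eta\beta=\epsilon$.
\end{proof}

\subsection{Higher-order tensors}

For a tensor of order $d$, the two norms are defined by~\eqref{eq:snorm}
and~\eqref{eq:nnorm} with $d$ unit vectors in place of three. Since
Lemma~\ref{thm:roots} holds for every polynomial, no new construction is
needed.

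\begin{theorem}\label{thm:norms}
For fixed $d\ge3$ and fixed $\ell_1,\dots,\ell_{d-2}$, both norms of
$\TT\in\Q^{\ell_1\times\dots\times\ell_{d-2}\times m\times n}$ can be computed
in polynomial time.
\end{theorem}
\begin{proof}
Assume $\TT\ne0$ and define $\sigma$ and $\beta$ as before. Put $r=d-2$ and
$\ell=\ell_1+\dots+\ell_r$, and split $\bx\in\R^\ell$ into blocks
$\bx_k\in\R^{\ell_k}$. Let $T(\bx)$ be the $m\times n$ matrix obtained by
contracting the first $r$ modes of $\TT$ with $\bx_1,\dots,\bx_r$. It is linear
in each block, and $\sigma$ is the maximum of
$$
\rho(\bx):=\frac{\|T(\bx)\|_\sigma}{\|\bx_1\|\cdots\|\bx_r\|}
$$
over all $\bx$ with nonzero blocks. Run Algorithm~\ref{alg:snorm} with this $T$
and $\rho$ and with $\eta=\frac{\epsilon}{4r\beta^2}$, skipping grid points
that have a zero block. The time analysis is unchanged, with $e=2rm$ and with
$\prod_k\|\bv_k\|^2$ in place of $\|\bv\|^2$. It remains to find a grid point
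with $\rho(\bv)\ge\sigma-\frac\epsilon2$.

Put $\tau=\sigma^{-1/r}\ge\frac1\beta$. A maximizer of $\rho$ with all blocks
scaled to norm $\tau$ is a zero of $p$ of squared norm $r\tau^2$. By the
inequality of arithmetic and geometric means, a nearest zero $\bu$ satisfies
$$
1\le\|T(\bu)\|_\sigma\le\sigma\prod_{k=1}^r\|\bu_k\|
\le\sigma\left(\frac{\|\bu\|^2}{r}\right)^{r/2}\le\sigma\tau^r=1.
$$
Equality holds throughout, so $\|T(\bu)\|_\sigma=1$ and $\|\bu_k\|=\tau$ for
all $k$.

Put $\theta=\beta\eta<1$. By Lemma~\ref{thm:roots}, there are a nearest zero
$\bu$ and a grid point $\bv$ with $\|\bv_k-\bu_k\|\le\eta\le\theta\tau$ for all
$k$. In particular $0<\|\bv_k\|\le(1+\theta)\tau$. Write
$\bv_k=\bu_k+(\bv_k-\bu_k)$ and expand $T(\bv)$ by multilinearity. A term
containing $j$ of the differences has spectral norm at most
$\sigma\tau^r\theta^j=\theta^j$, so
$\|T(\bv)-T(\bu)\|_\sigma\le(1+\theta)^r-1$. Using
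$(1+\theta)^{-r}\ge1-r\theta$, we obtain
$$
\rho(\bv)\ge\sigma\,\frac{2-(1+\theta)^r}{(1+\theta)^r}
\ge\sigma(1-2r\theta)\ge\sigma-\frac\epsilon2.
$$
This settles the spectral norm. The proof of Corollary~\ref{thm:nnorm} then
applies with $R=\ell_1\cdots\ell_r\,mn$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

We have reproved the polynomial-time results of~\cite{HJL22} by a grid search
in the small modes. Before rounding, the grid depends only on the tensor and
contains an exact maximizer. For fixed $\ell$ its size is $O(m^{\ell^2})$ in
order three, whatever the accuracy. The gain is in the proof, and we do not
claim a faster or practical algorithm.

The original proof also compares $\sigma^2$ exactly with a rational threshold
$\alpha>0$, and this ability is not lost. In order three, let $C_i$ be the
companion matrix of $h_i$, and let $S$ be the Kronecker sum of
$C_1^2,\dots,C_\ell^2$, a rational matrix of polynomial size. Then
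$\sigma^{-2}=u_1^2+\dots+u_\ell^2$ is an eigenvalue of $S$. Cauchy's root bound
for the characteristic polynomial of $S-\alpha^{-1}I$ gives a rational
$\gamma>0$ of polynomial bit size such that $|\sigma^{-2}-\alpha^{-1}|$ is zero
or at least $\gamma$. Hence $|\sigma^2-\alpha|$ is zero or at least
$\gamma\alpha\max t_{ijk}^2$, and one run of Algorithm~\ref{alg:snorm} with
polynomially many bits of accuracy determines the sign of $\sigma^2-\alpha$.

\end{document}
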